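# Sharp Generalization Rates for Nonconvex Stochastic Gradient Descent with Heavy Tails: Noise Beats Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing high probability guarantees for nonconvex stochastic gradient descent (SGD) suggest that sub-Weibull gradient noise costs only logarithmic factors. We show that its cost becomes polynomial when training examples are reused. With $n$ examples in dimension $d$ and tail parameter $\theta\ge1$, multi-pass SGD attains a population gradient norm of order $\sqrt{d/n}+d^{\theta}/n$, up to logarithms. Gradient clipping improves the second term to $d^{3/2-1/(2\theta)}/n$. We prove that both rates are sharp whenever they improve on the guarantee of a single pass. The lower bounds hold for the best iterate, every clipping level and every nonincreasing stepsize schedule in the stable range. Thus generalization has a phase transition at sub-exponential tails, and clipping repairs only part of the damage. Finally, we show that adding Gaussian noise repairs all of it. Without clipping, and without smoothness of the individual losses, perturbed SGD attains the minimax rate $\sqrt{d/n}$ with high probability for every $\theta$.

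## 1. Introduction

SGD is usually run for several passes over a fixed training set, and its gradient noise is often observed to be heavy-tailed (Şimşekli et al., 2019; Zhang et al., 2020). A basic question is whether these tails harm the learned model and, if so, what should be done about them.

Li & Liu (2022) study this question by analyzing optimization and generalization jointly under sub-Weibull noise. They bound the population gradient norm by $\widetilde{\mathcal O}((d/n)^{1/4})$, and the tail parameter $\theta$ appears only in powers of logarithms. Their noise condition concerns the *training examples along the trajectory*. The trajectory depends on those examples, so this condition can conceal overfitting. An example that is ordinary at almost every fixed parameter may be an extreme outlier at the parameter SGD selects.

We place the tail condition on the data distribution, and the conclusions change. The reason can be seen heuristically. An iterate in $\mathbb R^d$ can store about $d$ nats of information about the sample. Making one example produce a gradient of size $M$ in a chosen direction takes about $M^{1/\theta}$ nats. An iterate can therefore align $d/M^{1/\theta}$ outliers, which bias the empirical gradient by
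$$\frac dn\,M^{1-1/\theta}.\tag{1}$$
For $\theta>1$ this increases with $M$. Without clipping, $M$ can reach $d^\theta$. Clipping lowers it only to $\sqrt d$, the length of an ordinary stochastic gradient. We prove that (1) is the right answer, and in particular that SGD actually finds these rare parameters.

Our contributions are as follows.

(1.) We prove high probability bounds on the population gradient of SGD and clipped SGD. They depend only logarithmically on the smoothness of the individual losses.

(2.) We prove lower bounds that match whenever the upper bounds are below the one-pass rate $(d/n)^{1/4}$. In the remaining range, no tuning improves on that rate.

(3.) We prove that SGD with added Gaussian noise is minimax optimal for every $\theta$. For $\theta>1$ it can be polynomially better than optimally tuned clipped SGD.

The table omits logarithmic factors.

| Algorithm | Population gradient norm | Minimax optimal once |
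|---|---|---|
| SGD | $\sqrt{d/n}+d^{\theta}/n$ | $n\ge d^{2\theta-1}$ |
| SGD with the best clipping level | $\sqrt{d/n}+d^{3/2-1/(2\theta)}/n$ | $n\ge d^{2-1/\theta}$ |
| SGD with Gaussian noise | $\sqrt{d/n}$ | $n\ge d$ |

Section 1.1 discusses earlier work and Section 2 fixes the setting. Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

### 1.1. Related Work

**High Probability Bounds of SGD.** Madden et al. (2024) analyze optimization under sub-Weibull noise, and Cutkosky & Mehta (2021) treat finite moments by clipping. Lei & Tang (2021), Li & Liu (2022; 2023) and Tong et al. (2026) combine optimization bounds with uniform convergence. All four obtain the rate $(d/n)^{1/4}$ for general nonconvex losses, up to subpolynomial factors, under conditions on the empirical gradients. Tong et al. (2026) ask when a uniform noise scale along the trajectory is justified. Chen et al. (2026) give stability-based bounds under heavy tails and leave high probability guarantees and generalization lower bounds for future work.

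**Uniform Convergence and Robust Gradients.** For light tails, gradients converge uniformly at rate $\widetilde{\mathcal O}(\sqrt{d/n})$ (Mei et al., 2018). Terms of the form $d^\theta/n$ are familiar in uniform deviations with heavier tails (Guédon & Rudelson, 2007; Kuchibhotla & Chakrabortty, 2022). Such results do not say whether SGD visits the bad parameters. Robust gradient descent replaces the empirical mean by another estimator (Holland & Ikeda, 2019; Prasad et al., 2020). Using the estimator of Lugosi & Mendelson (2019) on a net already gives $\widetilde{\mathcal O}(\sqrt{d/n})$, so we do not claim the minimax rate itself as new.

**Lower Bounds for SGD.** Drori & Shamir (2020) prove the $T^{-1/4}$ optimization lower bound using noise orthogonal to the gradient, an idea we reuse. Losses that recognize training examples, and iterates that record them, come from nonsmooth convex optimization (Feldman, 2016; Amir et al., 2021; Livni, 2024; Vansover-Hager et al., 2025). Those works concern Lipschitz losses. Our losses are smooth, and their tails cause overfitting when $n$ is polynomially larger than $d$.

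**Noise and Generalization.** Differential privacy limits overfitting (Dwork et al., 2015), including for gradients (Zhou et al., 2020). We borrow the $n^2$-step noisy SGD of Bassily et al. (2014) and a likelihood-ratio calculation in the style of Abadi et al. (2016). Avdiukhin et al. (2024) analyze unclipped noisy SGD by coupling it with a clipped version. We use these tools to show that noise prevents the iterates from ever turning a training example into an outlier.

## 2. Preliminaries

### 2.1. Notations

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $P$, and let $f(\cdot;z)$ be a differentiable loss on $\mathbb R^d$. The population risk and the gradient noise are
$$F(\mathbf w)=\mathbb E_z f(\mathbf w;z),\qquad \xi(\mathbf w;z)=\nabla f(\mathbf w;z)-\nabla F(\mathbf w).$$
We assume joint measurability and $\mathbb E_z\,\xi(\mathbf w;z)=0$. Let $\mathbf v(\mathbf w)=\nabla F(\mathbf w)/\|\nabla F(\mathbf w)\|$, taken to be a fixed unit vector where the gradient vanishes. The symbol $C$ denotes absolute constants, while $C_\theta$ and $c_\theta$ are positive constants depending only on $\theta$.

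Each algorithm starts at $\mathbf w_1=0$, uses deterministic stepsizes $\eta_t>0$, and draws $j_t$ independently and uniformly from $[n]$.

**Algorithm 1 (SGD).** $\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t;z_{j_t})$.

**Algorithm 2 (SGD with Clipping).** $\mathbf w_{t+1}=\mathbf w_t-\eta_t\,\mathrm{clip}_\tau(\nabla f(\mathbf w_t;z_{j_t}))$, where $\mathrm{clip}_\tau(g)=g\min\{1,\tau/\|g\|\}$.

**Algorithm 3 (SGD with Gaussian Noise).** $\mathbf w_{t+1}=\mathbf w_t-\eta_t(\nabla f(\mathbf w_t;z_{j_t})+\nu N_t)$, with independent $N_t\sim\mathcal N(0,I_d)$.

Algorithm 1 is Algorithm 2 with $\tau=\infty$.

### 2.2. Sub-Weibull Distribution

**Definition 2.1** (Vladimirova et al., 2020)**.** We write $X\sim subW(\theta,K)$ if $\mathbb E\exp((|X|/K)^{1/\theta})\le2$.

We take $\theta\ge1$ throughout. Lighter tails, including sub-Gaussian ones, are covered by $\theta=1$ after a constant rescaling.

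### 2.3. Assumptions

We normalize the scale parameters to one in order to display the dependence on $n$, $d$ and $\theta$.

**Assumption 2.2** (Population Risk)**.** $\nabla F$ is $1$-Lipschitz and $F(0)-\inf F\le1$.

**Assumption 2.3** (Sub-Weibull Noise)**.** One of the following holds for every fixed $\mathbf w$:

(a.) $\langle\mathbf v,\xi(\mathbf w;z)\rangle\sim subW(\theta,1)$ for every unit vector $\mathbf v$. In this case we set $\sigma=\sqrt d$.

(b.) $\|\xi(\mathbf w;z)\|\sim subW(\theta,1)$. In this case we set $\sigma=1$.

*Remark* 2.4. Condition (a.) is the usual definition for random vectors and is our main setting. For example, the quartic phase retrieval loss with Gaussian features satisfies it with $\theta=2$ on bounded parameter sets, up to scaling, and its noise has length of order $\sqrt d$. Condition (b.) implies (a.) and is the population version of the condition in Li & Liu (2022).

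**Assumption 2.5** (Smooth Losses)**.** For some $\beta\ge1$ and every $z$, $\nabla f(\cdot;z)$ is $\beta$-Lipschitz.

*Remark* 2.6. We allow $\beta$ to be polynomial in $d$. Already for least squares with isotropic features, a single loss has smoothness of order $d$.

## 3. Main Results

Section 3.1 gives upper bounds for SGD with and without clipping, and Section 3.2 gives the lower bounds. Section 3.3 treats Gaussian noise.

### 3.1. Upper Bounds for SGD and Clipping

**Theorem 3.1.** *Suppose Assumptions 2.2, 2.3 and 2.5 hold. Let $\delta\in(0,1)$, $\Lambda=C_\theta\log(2n\beta/\delta)$, $D=d\Lambda$ and $\tau\in[2\sigma\Lambda^\theta,\infty]$. Put $\Gamma=\min\{\tau,4D^\theta\}$ and assume*
$$\varepsilon:=3\Lambda^\theta\sqrt{\frac Dn}+\frac Dn\min\{\tau,D^\theta\}^{1-1/\theta}\le1 .$$
*If $\sum_{t\le T}\eta_t=\varepsilon^{-2}$ and $\Gamma^2\sum_{t\le T}\eta_t^2\le1/\Lambda$, then with probability at least $1-\delta$ Algorithm 2 satisfies*
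$$\frac{\sum_{t\le T}\eta_t\|\nabla F(\mathbf w_t)\|^2}{\sum_{t\le T}\eta_t}\le14\varepsilon^2 .$$

*Remark* 3.2. The stepsize conditions hold for $\eta_t=1/(T\varepsilon^2)$ once $T\ge\Lambda\Gamma^2/\varepsilon^4$. The choices $\tau=\infty$ and $\tau=2\sqrt d\Lambda^\theta$ give the first two rows of the table. Under Assumption 2.3(b.) one may take $\tau=2\Lambda^\theta$, which gives $\widetilde{\mathcal O}(\sqrt{d/n})$ for every $\theta$.

### 3.2. Lower Bounds for SGD and Clipping

We first record the standard statistical limit, in a form that covers all iterates at once.

**Proposition 3.3.** *Let $d\le n$ and $T\le e^d/50$, and fix either version of Assumption 2.3. For every randomized rule mapping $S$ to points $\mathbf w_1,\dots,\mathbf w_T$, there is a problem with $f(\mathbf w;z)=\frac12\|\mathbf w-z\|^2$ that satisfies Assumptions 2.2 and 2.3 and on which, with probability at least $0.9$,*
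$$\min_{t\le T}\|\nabla F(\mathbf w_t)\|\ge c_\theta\,\sigma/\sqrt n .$$

For the main lower bound, define the effective stepsizes and the effective clipping level by
$$\alpha_t=\eta_t\min\{1,\tau/\sqrt d\},\qquad M_\tau=\min\big\{\max\{\tau,\sqrt d\},\,d^\theta\big\}.$$

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $\Lambda=C_0\log(100nT)$, $\Lambda^{6\theta}\le d\le n$ and $\tau\in(0,\infty]$. Run Algorithm 2 with any nonincreasing stepsizes such that $\alpha_1\le1$.*

*(a.) There is a problem satisfying Assumptions 2.2, 2.3(a.) and 2.5 with $\beta=d^\theta$ on which, with probability at least $0.9$,*
$$\min_{t\le T}\|\nabla F(\mathbf w_t)\|\ge c_\theta\max\Big\{\sqrt{\tfrac dn},\ \Lambda^{-3\theta}\min\Big\{\big(\tfrac dn\big)^{1/4},\ \tfrac dnM_\tau^{1-1/\theta}\Big\}\Big\}.$$

*(b.) If $\tau=\infty$, there is a problem satisfying Assumptions 2.2, 2.3(b.) and 2.5 with $\beta=d^\theta$, $f\ge0$ and $F(0)\le1$ on which, with probability at least $0.9$,*
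$$\min_{t\le T}\|\nabla F(\mathbf w_t)\|\ge c_\theta\Lambda^{-3\theta}\min\big\{n^{-1/4},\ d^\theta/n\big\}.$$

*(c.) If $\alpha_1\le1/n$, the terms $(d/n)^{1/4}$ and $n^{-1/4}$ can be replaced by $1$.*

*In all cases the Hessian noise is also sub-Weibull: $\langle\mathbf v,\nabla\xi(\mathbf w;z)\mathbf v\rangle\sim subW(\theta,1)$ for every $\mathbf w$ and unit $\mathbf v$.*

*Remark* 3.5. One pass without replacement attains $(d/n)^{1/4}$ in expectation under Assumption 2.3(a.) (Ghadimi & Lan, 2013). For polynomial $T$ and $\beta$, our bounds therefore determine, up to logarithms, when data reuse improves on this guarantee and by how much. Since $M_\tau\ge\sqrt d$, no clipping level beats the one in Remark 3.2. Selecting an iterate by validation does not help either. For example, let $\theta=2$ and $n=d^{7/5}$. Up to logarithms, SGD cannot beat $d^{-0.10}$, the best clipped SGD has rate $d^{-0.15}$, and the minimax rate is $d^{-0.20}$.

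*Remark* 3.6. Part (b.) shows that clipping can improve generalization polynomially under the norm condition as well. For $\theta=3$ and $n=d^4$, SGD cannot beat $d^{-1}$ while clipped SGD attains $d^{-3/2}$, up to logarithms. This does not contradict Li & Liu (2022), who treat $\beta$ and the empirical noise scale as constants. In our construction the population noise scale is one, yet training examples can acquire gradients of size nearly $d^\theta$ along the trajectory. A population tail condition thus does not justify the corresponding empirical one.

### 3.3. SGD with Gaussian Noise

**Theorem 3.7.** *Suppose Assumptions 2.2 and 2.3(a.) hold. Let $\delta\in(0,1)$ and $\Lambda=C_\theta\log(2n/\delta)$, and assume $\varepsilon:=3\Lambda^{\theta+1/2}\sqrt{d/n}\le1$. Run Algorithm 3 with $T=n^2$, $\nu=2\sqrt d\Lambda^\theta$ and $\eta_t=1/(T\varepsilon^2)$. Then with probability at least $1-\delta$,*
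$$\frac1T\sum_{t=1}^T\|\nabla F(\mathbf w_t)\|^2\le14\varepsilon^2=\mathcal O\Big(\frac{d\log^{2\theta+1}(2n/\delta)}{n}\Big).$$

*Remark* 3.8. By Proposition 3.3 this is minimax optimal up to logarithms, and it does not require Assumption 2.5. Clipping limits the size of an outlier after the iterates have found it. Gaussian noise limits how much the trajectory can depend on any one example, so the outliers are never found.

## 4. Conclusions

When training examples are reused, tails heavier than sub-exponential have a polynomial cost in generalization. Clipping lowers the exponent of the dimension from $\theta$ to $\frac32-\frac1{2\theta}$, and Gaussian noise restores the minimax rate. Our lower bounds concern the iterates under deterministic nonincreasing stepsizes, and they match the upper bounds in the range where data reuse helps. Extending them to momentum and coordinatewise adaptive methods, and reducing the $n^2$ steps in Theorem 3.7, are natural next problems.

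## A. Probabilistic Preliminaries

### A.1. Properties of Sub-Weibull Variables

If $X\sim subW(\theta,1)$, Markov's inequality gives $\mathbb P(|X|>s)\le2e^{-s^{1/\theta}}$, and hence $\mathbb EX^2\le C_\theta$. A sum of two $subW(\theta,K)$ variables is $subW(\theta,2^\theta K)$, by subadditivity of $s^{1/\theta}$ and Cauchy–Schwarz. Under either version of Assumption 2.3,
$$\mathbb P(\|\xi(\mathbf w;z)\|>\sigma s)\le2d\,e^{-s^{1/\theta}},\tag{2}$$
where version (a.) uses a union bound over coordinates.

### A.2. Concentration Inequalities

We write $\mathbb E_t$ for expectation conditional on $S$ and on all randomness before step $t$. The first lemma is a standard martingale Bernstein bound (cf. Zhang, 2005).

**Lemma A.1.** *Let $Y_1,\dots,Y_T$ be adapted with $|Y_t|\le B$, and let $L>0$. With probability at least $1-2Te^{-L}$, every interval $\mathcal T\subseteq[T]$ satisfies*
$$\Big|\sum_{t\in\mathcal T}(Y_t-\mathbb E_tY_t)\Big|\le\frac1B\sum_{t\in\mathcal T}\mathbb E_tY_t^2+BL .$$
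*If $0\le Y_t\le B/2$, this gives $\sum_{\mathcal T}Y_t\ge\frac12\sum_{\mathcal T}\mathbb E_tY_t-BL$.*

*Proof.* Since $e^s\le1+s+s^2$ for $|s|\le1$, the products of the factors $\exp(\pm(Y_t-\mathbb E_tY_t)/B-\mathbb E_tY_t^2/B^2)$ are supermartingales. Apply Ville's inequality for each sign and each starting time. □

**Lemma A.2** (Vershynin, 2018, Theorem 4.6.1)**.** *Let $A$ be an $m\times N$ matrix of independent uniform signs and let $r\ge0$. With probability at least $1-2e^{-r^2}$, every unit $\mathbf v\in\mathbb R^N$ satisfies $\big|\|A\mathbf v\|-\sqrt m\big|\le C(\sqrt N+r)$.*

## B. Some Basic Lemmas

In this section $d\le n$, $\Lambda\ge C_\theta\log(2n)$, $H=\Lambda^\theta$ and $D=d\Lambda$. For a point $\mathbf w$ and a unit vector $\mathbf v$, put $X_i=\langle\mathbf v,\xi(\mathbf w;z_i)\rangle$ and define the set of outliers
$$J(\mathbf w,\mathbf v)=\{i:\ |X_i|>H\ \text{ or }\ \|\xi(\mathbf w;z_i)\|>\sigma H\}.$$

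**Lemma B.1.** *Suppose Assumption 2.3 holds, fix $(\mathbf w,\mathbf v)$, and let $J=J(\mathbf w,\mathbf v)$. Then $\mathbb P(i\in J)\le e^{-\Lambda/2}$. Moreover, with probability at least $1-5e^{-D/2}$,*
$$\sum_{i\in J}\big(1+|X_i|^{1/\theta}\big)\le D\qquad\text{and}\qquad\Big|\sum_{i\notin J}X_i\Big|\le2H\sqrt{nD}.\tag{3}$$

*Proof.* By (2), $p_0:=\mathbb P(i\in J)\le2(d+1)e^{-\Lambda}\le e^{-\Lambda/2}$. Cauchy–Schwarz gives
$$\mathbb E\exp\big(\tfrac12(1+|X_i|^{1/\theta})\mathbb I_{i\in J}\big)\le1+\sqrt{2ep_0}\le1+1/n .$$
By independence and Markov's inequality, the first bound in (3) fails with probability at most $e^{1-D/2}$.

Since $\mathbb EX_i=0$, we have $|\mathbb EX_i\mathbb I_{i\notin J}|\le\sqrt{p_0\mathbb EX_i^2}\le1/n$. The variables $X_i\mathbb I_{i\notin J}$ are independent and bounded by $H$. By Hoeffding's inequality, the second bound fails with probability at most $2e^{-D/2}$. □

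**Lemma B.2.** *Suppose Assumption 2.2 holds. Let $\mathbf w_{t+1}=\mathbf w_t-\eta_tg_t$ be an adapted process with $\mathbf w_1=0$, $\sum_{t\le T}\eta_t=\varepsilon^{-2}$ and $\Gamma^2\sum_{t\le T}\eta_t^2\le1/\Lambda$. Write $G_t=\|\nabla F(\mathbf w_t)\|$. Call $t$ regular if, conditionally on the past,*
$$\|g_t\|\le\Gamma\ \text{ almost surely}\qquad\text{and}\qquad\langle\mathbf v(\mathbf w_t),\mathbb E_tg_t\rangle\ge G_t/2-\varepsilon .$$
*Let $\mathcal E$ be the event that every $t\le T$ with $G_t\le3$ and $\|\mathbf w_t\|\le\Gamma/\varepsilon^2$ is regular. Then $\sum_{t\le T}\eta_tG_t^2\le14$ with probability at least $\mathbb P(\mathcal E)-e^{-\Lambda/18}$.*

*Proof.* Let $Z_t=-\eta_t\langle\nabla F(\mathbf w_t),g_t-\mathbb E_tg_t\rangle$ if $t$ is regular and $G_t\le3$, and let $Z_t=0$ otherwise. These martingale differences lie conditionally in intervals of length $6\eta_t\Gamma$. By the maximal Azuma–Hoeffding inequality, all their partial sums are at most $1$ with probability at least $1-e^{-\Lambda/18}$. Work on the intersection of this event with $\mathcal E$.

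Smoothness gives $G_t^2\le2(F(\mathbf w_t)-\inf F)$, so $G_1\le3$ and time $1$ is regular. Suppose all $s\le t$ are regular with $G_s\le3$. Then $\langle\nabla F(\mathbf w_s),\mathbb E_sg_s\rangle\ge G_s^2/4-\varepsilon^2$. Summing the smoothness inequality yields
$$F(\mathbf w_{t+1})-\inf F+\frac14\sum_{s\le t}\eta_sG_s^2\le1+\varepsilon^2\sum_{s\le t}\eta_s+\frac{\Gamma^2}2\sum_{s\le t}\eta_s^2+\sum_{s\le t}Z_s\le\frac72 .$$
Thus $G_{t+1}^2\le7$. Also $\|\mathbf w_{t+1}\|\le\Gamma/\varepsilon^2$, so $t+1$ is regular if $t<T$. By induction the display holds at $t=T$. □

## C. Proof of Main Results

### C.1. Proof of Section 3.1

*Proof of Theorem 3.1.* Since $\varepsilon\le1$, we have $D\le n/9$. Since $\varepsilon\ge n^{-1/2}$, we also have $R:=\Gamma/\varepsilon^2\le4n^{\theta+1}$.

Take a $1/(4\beta n)$-net of the ball of radius $R$ and a $1/(4n^{\theta+1})$-net of the unit sphere. For $C_\theta$ large enough, they can be chosen to form at most $e^{D/4}$ pairs. By Lemma B.1, (3) holds at every pair with probability at least $1-\delta/2$. Assume this event.

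At a net pair $(\mathbf w',\mathbf v')$, write $X_i'=\langle\mathbf v',\xi(\mathbf w';z_i)\rangle$. By (3) and $H\le D^\theta$, we have $|X_i'|\le D^\theta$ for all $i$. Maximizing over $\mathbf v'$ gives $\|\xi(\mathbf w';z_i)\|\le2D^\theta$.

Now let $\|\mathbf w\|\le R$, $G=\|\nabla F(\mathbf w)\|\le3$ and $\mathbf v=\mathbf v(\mathbf w)$. Take nearest net points $\mathbf w',\mathbf v'$, and put $J=J(\mathbf w',\mathbf v')$ and $g^i=\mathrm{clip}_\tau(\nabla f(\mathbf w;z_i))$. Because $\xi(\cdot;z)$ is $2\beta$-Lipschitz, we have $|X_i-X_i'|\le1/n$ and $\|g^i\|\le\Gamma$.

If $i\notin J$, then $\|\nabla f(\mathbf w;z_i)\|\le\sigma H+4\le\tau$, so $\langle\mathbf v,g^i\rangle=G+X_i$.

If $i\in J$, then $\langle\mathbf v,g^i\rangle$ equals $G+X_i$ times a factor in $[0,1]$, and it is at least $-\tau$. Hence
$$\langle\mathbf v,g^i\rangle\ge-\min\{|X_i'|,\tau\}-\frac1n\ge-|X_i'|^{1/\theta}\min\{\tau,D^\theta\}^{1-1/\theta}-\frac1n .$$
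Summing over $i$ and using (3), which also gives $|J|\le D$, we obtain
$$\frac1n\sum_i\langle\mathbf v,g^i\rangle\ge\Big(1-\frac Dn\Big)G-2H\sqrt{\frac Dn}-\frac Dn\min\{\tau,D^\theta\}^{1-1/\theta}-\frac1n\ge\frac G2-\varepsilon .$$
So the event $\mathcal E$ of Lemma B.2 holds, and that lemma completes the proof. □

### C.2. Proof of Section 3.2

#### C.2.1. Proof of Proposition 3.3

Let $z\sim\mathcal N(\mu,s^2I_d)$ with $s=\kappa\sigma/\sqrt d$. Choose $\kappa\le0.1$, depending only on $\theta$, so that Assumption 2.3 holds. Then $\nabla F(\mathbf w)=\mathbf w-\mu$.

Draw $\mu\sim\mathcal N(0,s^2I_d/n)$. The posterior given $S$ is Gaussian with covariance $\omega I_d$, where $\omega=s^2/(2n)$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$, and hence posterior mass at most $(er^2/(\omega d))^{d/2}$. For $r^2=\omega d/e^3$ this equals $e^{-d}$.

Thus some $\mathbf w_t$ lies within distance $r=c_\theta\sigma/\sqrt n$ of $\mu$ with probability at most $0.02$. Also $\mathbb P(\|\mu\|>1)\le\kappa^2\le0.01$. Some fixed $\mu$ with $\|\mu\|\le1$ therefore has the required property. For this $\mu$, Assumption 2.2 holds, and $F(0)\le1$ when $\sigma=1$. □

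#### C.2.2. Proof of Theorem 3.4

The construction has three components. A *clock* descends a gentle slope and keeps the gradient large for a long time. A *gate* prevents the clock from starting while the steps are large. While the clock runs, a *memory* vector records a few rare examples, which then recognize it and push it up a slope of the population risk.

**Step 1: Reductions and parameters.** It suffices to satisfy the assumptions up to a factor $C_\theta\ge1$. Indeed, running Algorithm 2 on $f/C_\theta$ is the same as running it on $f$ with parameters $(\eta_t/C_\theta,C_\theta\tau)$. This change does not increase $\alpha_t$ and does not decrease $M_\tau$.

Put $\sigma=\sqrt d$ in case (a.) and $\sigma=1$ in case (b.), and let
$$\varepsilon=\Lambda^{-3\theta}\min\big\{(\sigma^2/n)^{1/4},\ (d/n)M_\tau^{1-1/\theta}\big\}.$$
For part (c.), replace the first entry of the minimum by $1$. If $\varepsilon\le\sigma/\sqrt n$, Proposition 3.3 proves the theorem. So assume $\varepsilon>\sigma/\sqrt n$. We show that every iterate has population gradient norm at least $\varepsilon$.

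Let $L=\log(100nT)$, so that $\Lambda=C_0L$. The constants $C$ below do not depend on $C_0$, which is chosen last and sufficiently large. Set
$$m=\Big\lfloor\frac{d-1}3\Big\rfloor,\qquad k=\frac{\Lambda d}{M_\tau^{1/\theta}},\qquad p=\frac mk,\qquad M=\frac{24n\varepsilon}k,$$
$$\ell=\Lambda\varepsilon,\qquad\lambda=\Lambda\varepsilon^2,\qquad a=n^{-3},\qquad\eta_{\rm hi}=10^5\varepsilon/\sigma^2,\qquad\eta_{\rm lo}=\ell\,\eta_{\rm hi}.$$
For part (c.), set $\eta_{\rm lo}=1/n$ instead. From $\Lambda^{3\theta}\le M_\tau\le d^\theta$ and $m\ge d/4$ we get
$$\begin{gathered}n^{-1/2}\le\varepsilon\le\Lambda^{-3},\qquad\Lambda\le k\le d/\Lambda^2,\qquad p\ge\Lambda,\qquad n\lambda\eta_{\rm lo}\le\Lambda^{-5},\\ M\le\Lambda^{-3\theta}M_\tau,\qquad M^{1/\theta}\le p/\Lambda,\qquad Mk\le d^\theta.\end{gathered}\tag{4}$$

**Step 2: The loss.** Fix a smooth nondecreasing $\varphi$ with $\varphi=0$ on $(-\infty,1]$, $\varphi=1$ on $[2,\infty)$ and $\varphi'\le2$. Define
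$$\Phi(s)=\int_0^s\varphi(r)\,dr,\qquad\Psi_\kappa(s)=\int_0^s\varphi(r/\kappa)\big(1-\varphi(\varepsilon r)\big)dr,\qquad q(s)=2\ell\Big(1-\varphi\Big(\frac s{2\ell}\Big)\Big),$$
$$U(s)=\int_0^s\big[\varepsilon\varphi(r/4)-\lambda r(1-\varphi(r/2))\big]dr,\qquad\chi(s)=\varphi(10\sqrt k\,s)-\varphi(-10\sqrt k\,s).$$
We use the following properties.

- $\Psi_\kappa'=0$ on $(-\infty,\kappa]$ and $\Psi_\kappa'=1$ on $[2\kappa,1/\varepsilon]$. For $s\ge0$, $0\le\Psi_\kappa(s)\le\min\{s,2/\varepsilon\}$.
- $U'(s)=-\lambda s$ on $[0,2]$, $U'\le0$ on $[0,4]$ and $U'=\varepsilon$ on $[8,\infty)$. On $[0,\infty)$, $|U'|\le\varepsilon$.
- $\chi$ is odd, vanishes for $|s|\le0.1/\sqrt k$, and equals $1$ for $s\ge0.2/\sqrt k$.

Write $\mathbf w=(h,x,u,b)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R^m$, leaving any remaining coordinates unused. Here $h$ is the clock, $x$ the gate and $u$ the memory. Fix $x_0$ with $\|x_0\|=6$, and put
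$$y=\|x-x_0\|,\qquad\hat x=(x-x_0)/y,\qquad\rho=\|u\|,\qquad\hat u=u/\rho .$$

An example is $z=(\iota,\zeta)$, where $\iota\sim\mathrm{Bernoulli}(k/n)$ and $\zeta$ is independent and uniform on $\{\pm m^{-1/2}\}^m$. Call it *rare* if $\iota=1$. Define
$$F(\mathbf w)=\varepsilon\ell\,\Phi(y/\ell)-\varepsilon\Psi_\ell(h+q(y))+U(\rho),$$
$$\begin{aligned}f(\mathbf w;z)=F(\mathbf w)&+\sigma\langle b,\zeta\rangle+(1-\iota)\,\sigma\,(y-\Phi(y))\langle\hat x,\zeta\rangle\\&-\iota\,a\,\varphi(h)(1-\varphi(\rho))\langle u,\zeta\rangle-\iota\,M\,\Psi_1(\rho)\,\chi(\langle\hat u,\zeta\rangle).\end{aligned}$$
We call the last three terms the *gate*, *write* and *push* terms. The term $\sigma\langle b,\zeta\rangle$ only serves to control the clipping factor, and we omit it in case (b.).

The map $x\mapsto(y-\Phi(y))\hat x$ equals $x-x_0$ for $y\le1$. For $y\ge2$ it equals $\hat x$ times a constant in $[1,2]$. It is $1$-Lipschitz and has bounded second derivatives. So $f$ is smooth. Every term of $f-F$ is odd in $\zeta$, and hence $\mathbb Ef=F$.

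If $y\ge2\ell$, the derivative of $F$ along $\hat x$ is at least $\varepsilon$, because $q'\le0$. If $y<2\ell$ and $0\le h\le1/(2\varepsilon)$, then $\partial_hF=-\varepsilon$. Together with the properties of $U$, this gives
$$\|\nabla F(\mathbf w)\|\ge\varepsilon\quad\text{whenever}\quad0\le h\le1/(2\varepsilon)\ \text{ or }\ \rho\ge8.\tag{5}$$

**Step 3: The assumptions hold.** Direct differentiation gives $\|\nabla F\|\le5\varepsilon$ and $\|\nabla^2F\|\le C(\varepsilon/\ell+\varepsilon)\le C$. Also $F(0)\le1$ and $F\ge-3$. Each loss has Hessian norm at most $C(\sigma+Mk)\le Cd^\theta$.

Fix $\mathbf w$ and a unit direction. Up to the factor $1-\iota$, the first and second directional derivatives of the $b$-term and the gate term have the form $\sigma\langle v,\zeta\rangle$, with $v$ deterministic and $\|v\|\le C$. They are sub-Gaussian with constant $C\sigma/\sqrt m\le C$. The corresponding derivatives of the write term are bounded by $Ca$.

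The push term vanishes for $\rho\le1$. For $\rho>1$, its derivatives vanish outside the event $E=\{|\langle\hat u,\zeta\rangle|>0.1/\sqrt k\}$, and Hoeffding's inequality gives $\mathbb P(E)\le2e^{-p/200}$. The first two directional derivatives of $\langle\hat u,\zeta\rangle$ are $\langle v_1,\zeta\rangle/\rho$ and $\langle v_2,\zeta\rangle/\rho^2$, with $v_1,v_2$ deterministic and of norm at most $C$. We have $\Psi_1(\rho)\le\rho$ and $|\chi^{(j)}|\le Ck^{j/2}$ for $j\le2$. So the first two directional derivatives of the push term are bounded by $CW$, where
$$W=M(1+Q/p)\,\mathbb I_E,\qquad Q=m\big(\langle v_1,\zeta\rangle^2+\langle v_2,\zeta\rangle^2\big).$$
By (4), $W^{1/\theta}\le(p+Q)\mathbb I_E/\Lambda$. Sub-Gaussianity gives $\mathbb Ee^{2Q/\Lambda}\le2$. By Cauchy–Schwarz,
$$\mathbb E\exp(W^{1/\theta})\le1+2e^{p/\Lambda-p/400}\le2 .$$
This proves Assumption 2.3(a.) and the claim on the Hessian noise, up to a factor $C_\theta$.

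In case (b.) we have $k=\Lambda$ and $\|\xi\|\le C+CM\sqrt\Lambda\,\mathbb I_E$. Since $(M\sqrt\Lambda)^{1/\theta}\le p/\sqrt\Lambda$, the bound on $\mathbb P(E)$ gives Assumption 2.3(b.) up to a factor $C_\theta$. Adding $C+2\iota M/\varepsilon$ to the loss makes it nonnegative, changes no gradient, and raises $F$ by only $C+48$.

**Step 4: A typical sample.** Let $I$ be the set of rare indices. With probability at least $0.95$, all of the following hold.

- (S1) $k/2\le|I|\le2k$.
- (S2) The Gram matrix of $(\zeta_i)_{i\in I}$ has its spectrum in $[1/2,2]$, and $\frac1n\sum_{j\le n}\langle v,\zeta_j\rangle^2\le C/m$ for every unit $v$.
- (S3) $|\sum_{j\in I\setminus\{i\}}\langle\zeta_i,\zeta_j\rangle|\le1/20$ for every $i\in I$.
- (S4) $\|\frac1n\sum_{j\notin I}\zeta_j\|\le10/\sqrt n$.

Indeed, (S1) is a Chernoff bound. Condition on an $I$ satisfying it. Then (S2) follows from Lemma A.2 with $r=\sqrt k$ and $N\in\{|I|,n\}$. Hoeffding's inequality bounds the failure probability of (S3) by $2ne^{-p/1600}$, and Markov's inequality bounds that of (S4) by $0.01$.

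Fix such a sample. We will apply Lemma A.1 to at most $3+|I|\le n$ sequences, each set to zero outside the predictable times for which it is defined. All these applications hold together with probability at least $0.98$, and we assume they do. Within step $t$, we write $(\iota,\zeta)$ for $z_{j_t}$.

Write the update as $\mathbf w_{t+1}=\mathbf w_t-\gamma_t\nabla f(\mathbf w_t;z_{j_t})$. In case (b.), $\gamma_t=\alpha_t$. In case (a.) every gradient has norm at least $\sigma$, so $\gamma_t\le\alpha_t$.

Call $u$ *aligned* if $\langle\hat u,\zeta_i\rangle\ge0.2/\sqrt k$ for all $i\in I$. If $\rho_t\le1$ or $u_t$ is aligned, every training gradient has norm at most $\sigma+\max\{\sigma,M\}+1\le3\max\{\sigma,\tau\}$. At such times,
$$\alpha_t/3\le\gamma_t\le\alpha_t.\tag{6}$$

**Step 5: Large steps do not start the clock.** Let $t_1$ and $t_2$ be the first times with $\alpha_t\le\eta_{\rm hi}$ and $\alpha_t\le\eta_{\rm lo}$ respectively, each taken to be $T$ if there is none. We claim that $h_t=0$ and $u_t=0$ for all $t\le t_2$. In part (c.) we have $t_2=1$ and there is nothing to prove.

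If $h_t=0$, $u_t=0$ and $y_t\ge4\ell$, then $h$ and $u$ do not move, and
$$x_{t+1}=x_t-\gamma_t(\varepsilon\hat x_t+A_t),$$
where $A_t$ is the gradient of the gate term. It is therefore enough to show that $y$ cannot first fall below $4\ell$ by time $t_2$.

*Times $t<t_1$.* If $y_t\ge4$, then $A_t\perp\hat x_t$, so $y_{t+1}\ge y_t-\varepsilon$. If also $y_t\le6$, then
$$y_{t+1}^2-y_t^2\ge-12\alpha_t\varepsilon+\gamma_t^2\|A_t\|^2 .$$
Call the draw *good* if $\iota=0$ and $\langle\hat x_t,\zeta\rangle^2\le1/2$. By (S1) and (S2), this has conditional probability at least $1/2$. A good draw has $\|A_t\|^2\ge\sigma^2/72$. By (6) and $\alpha_t>\eta_{\rm hi}$, it then has $\gamma_t^2\|A_t\|^2\ge48\alpha_t\varepsilon$.

Apply Lemma A.1 to $Y_t=\alpha_t\mathbb I_{\rm good}$ with $B=2$. Over any run of consecutive times with $y_t\in[4,6]$, the value $y^2$ falls by at most $96\varepsilon L\le1$. Each maximal run starts at $y\ge5$. Hence $y_t\ge4$ for all $t\le t_1$.

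*Times $t_1\le t<t_2$.* Each step now moves $x$ by at most $2\sigma\eta_{\rm hi}\le\ell$. If $y_t\in[4\ell,6\ell]$, then $A_t=(1-\iota)\sigma\zeta$, and (6) gives
$$y_{t+1}^2-y_t^2\ge-12\alpha_t\varepsilon\ell+Y_t,\qquad Y_t=(1-\iota)\Big(\frac{\alpha_t^2\sigma^2}{36}-2\gamma_ty_t\sigma\langle\hat x_t,\zeta\rangle\Big).$$
In case (a.), a draw with $\iota=0$ has gradient norm within $\varepsilon$ of $\sqrt2\sigma$. For such draws, $\gamma_t$ is therefore within $\alpha_t\varepsilon/\sigma$ of a deterministic number in $[0,\alpha_t]$. This also holds in case (b.). By (S4) and $\varepsilon>\sigma/\sqrt n$,
$$\big|\mathbb E_t\big[(1-\iota)\gamma_t\sigma\langle\hat x_t,\zeta\rangle\big]\big|\le11\alpha_t\varepsilon .$$
Since $\alpha_t>\eta_{\rm lo}$, it follows that
$$\mathbb E_tY_t-12\alpha_t\varepsilon\ell\ge\frac{\alpha_t^2\sigma^2}{72}-144\alpha_t\varepsilon\ell\ge\frac{\alpha_t^2\sigma^2}{100}.$$

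Put $B=\ell^2/L$. Since $\alpha_t\sigma\le C\varepsilon$, we have $|Y_t|\le C\varepsilon\ell\le B$. By (S2),
$$\mathbb E_tY_t^2/B\le C\alpha_t^2\sigma^2L\,(\Lambda^{-2}+m^{-1})\le\alpha_t^2\sigma^2/100 .$$
By Lemma A.1, $y^2$ falls by at most $BL=\ell^2$ over any run of times with $y_t\in[4\ell,6\ell]$. Each maximal run starts at $y\ge5\ell$. Hence $y_t\ge4\ell$ for all $t\le t_2$, which proves the claim.

**Step 6: The clock.** From time $t_2$ on, $\alpha_t\le\eta_{\rm lo}$. The write term affects $\partial_hf$ only when $h\in(1,2)$. There $\partial_hF=-\varepsilon$, and the write term contributes at most $4a\le\varepsilon/2$. Thus $0\le h_{t+1}-h_t\le2\varepsilon\gamma_t$ at all times, and $h_{t+1}-h_t\ge\varepsilon\gamma_t/2$ when $h_t\in(1,2)$.

By (5), we are done unless $h_t>1/(2\varepsilon)$ for some $t\le T$. Let $t_*$ be the first such time, and let $t_3>t_2$ be the first time with $h_t>1$. Then $u_{t_3}=0$, and
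$$\sum_{t_3\le t<t_*}\gamma_t\ge\frac1{5\varepsilon^2},\qquad\sum_{t:\ 1<h_t<2}\gamma_t\le\frac4\varepsilon.\tag{7}$$
It remains to prove that $\rho_t\ge8$ for all $t\ge t_*$.

**Step 7: The memory records the rare examples.** Let $t_4$ be the first time with $\rho_t>1$, or $\infty$ if there is none. For $t_3\le t<t_4$,
$$u_{t+1}=(1+\lambda\gamma_t)u_t+a\gamma_t\varphi(h_t)\,\iota\,\zeta .$$
Put $\Pi_t=\prod_{t_3\le s<t}(1+\lambda\gamma_s)$. For $t_3\le t\le t_4$ we obtain
$$u_t=\frac{a\Pi_t}{n\lambda}\,\tilde u_t,\qquad\tilde u_t=\sum_{t_3\le s<t}n\,\omega_s\,\iota_{j_s}\zeta_{j_s},\qquad\omega_s=\frac{\lambda\gamma_s\varphi(h_s)}{\Pi_{s+1}} .$$

Define the predictable weights $\bar\omega_s=\lambda\alpha_s\varphi(h_s)/\Pi_s$ and their sums $V_t=\sum_{t_3\le s<t}\bar\omega_s$. We have the telescoping identity $\sum_{t_3\le s<t}\lambda\gamma_s/\Pi_{s+1}=1-1/\Pi_t$. Together with (6), (7) and $4\lambda/\varepsilon\le0.1$, it gives
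$$0.9-1/\Pi_t\le V_t\le4 .$$

In case (a.), a rare draw at these times has squared gradient norm in $[d,d+1]$. So in both cases, rare draws have $\gamma_s\ge(1-1/d)\alpha_s$. Since $\lambda\gamma_s\le1/n$, they also have $(1-2/d)\bar\omega_s\le\omega_s\le\bar\omega_s$.

For $i\in I$, let $Y_s=n\omega_s\iota_{j_s}\langle\zeta_{j_s},\zeta_i\rangle$. By (4) and (S1)–(S3),
$$|Y_s|\le\Lambda^{-5},\qquad|\mathbb E_sY_s-\bar\omega_s|\le\Big(\frac1{20}+\frac{4k}d\Big)\bar\omega_s\le\frac{\bar\omega_s}{10},\qquad\mathbb E_sY_s^2\le2n\bar\omega_s^2\le2\Lambda^{-5}\bar\omega_s .$$
Lemma A.1 with $B=1/\Lambda$ now gives, for all $i\in I$ and $t_3\le t\le t_4$,
$$|\langle\tilde u_t,\zeta_i\rangle-V_t|\le0.1V_t+0.1.\tag{8}$$

The vector $\tilde u_t$ lies in the span of $(\zeta_i)_{i\in I}$. By (S1) and (S2),
$$\|\tilde u_t\|\le2\sqrt k\,\max_{i\in I}|\langle\tilde u_t,\zeta_i\rangle|\le9\sqrt k .$$
Since $n\lambda\ge\Lambda$ and $a=n^{-3}$, it follows that $\rho_t\le\Pi_t/10$.

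Conversely, suppose $\Pi_t\ge10$. Then $V_t\ge0.8$, and (8) places every $\langle\tilde u_t,\zeta_i\rangle$ in $[\frac34V_t,\frac54V_t]$. Consequently
$$\rho_t\ge\Pi_t/n^4\qquad\text{and}\qquad\langle\hat u_t,\zeta_i\rangle\ge0.3/\sqrt k\quad\text{for all }i\in I.\tag{9}$$
In particular $\Pi_t\le n^4$ for $t<t_4$. The steps from $t_3$ until $t_4$ therefore have total weight $\sum\gamma_s\le9L/\lambda$. Comparing with (7) gives $t_4<t_*$. Since $\rho_{t_4}>1$ forces $\Pi_{t_4}\ge10$, the bounds (9) hold at $t_4$.

**Step 8: The rare examples push the iterate uphill.** Suppose $u_s$ is aligned for all $t_4\le s\le t$. At these times $\chi=1$ and $\chi'=0$ for every rare example, so
$$u_{s+1}=u_s+\gamma_s\big(\iota M\Psi_1'(\rho_s)-U'(\rho_s)\big)\hat u_s+r_s,\qquad\|r_s\|\le5a\gamma_s\mathbb I_{\rho_s<2},\tag{10}$$
where $r_s$ comes from the write term.

While $\rho_s<2$, each step increases $\rho$ by at least $(\lambda-5a)\gamma_s\ge\lambda\gamma_s/2$. Once $\rho\ge2$ it stays so, because it can decrease only from above $4$, and then by at most $\varepsilon$. Hence the steps with $\rho_s<2$ have total weight at most $3/\lambda$.

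Only $r_s$ changes the direction of $u$, and $\|u_{s+1}-r_s\|\ge1$. Therefore
$$\|\hat u_{t+1}-\hat u_{t_4}\|\le2\sum_s\|r_s\|\le30a/\lambda\le0.1/\sqrt k .$$
By (9), $u_{t+1}$ is aligned. By induction, (6) and (10) hold at all times from $t_4$ on.

Let $t_5$ be the first time with $\rho_t\ge2$. By (7) and the two weight bounds above, $t_5<t_*$ and
$$\sum_{t_5\le s<t_*}\alpha_s\ge\frac1{5\varepsilon^2}-\frac{12L}\lambda\ge\frac1{6\varepsilon^2}.$$

For $s\ge t_5$ with $\rho_s\le1/\varepsilon$, (6) and (10) give $\rho_{s+1}-\rho_s\ge\alpha_s(\iota M/3-\varepsilon)$. Apply Lemma A.1 to $Y_s=\alpha_s\iota_{j_s}$ for $s\ge t_2$, with $B=2\eta_{\rm lo}$. By (S1) and (4), over any run $\mathcal T$ of such times $\rho$ increases by at least
$$\Big(\frac{Mk}{12n}-\varepsilon\Big)\sum_{s\in\mathcal T}\alpha_s-\frac{2M\eta_{\rm lo}L}3\ \ge\ \varepsilon\sum_{s\in\mathcal T}\alpha_s-\frac1{100\varepsilon}.$$

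Let $t\ge t_*$. If $\rho_s\le1/\varepsilon$ throughout $[t_5,t)$, then $\rho_t\ge\frac1{6\varepsilon}-\frac1{100\varepsilon}\ge8$. Otherwise, apply the same bound after the last $s<t$ with $\rho_s>1/\varepsilon$. This gives $\rho_t\ge\frac1\varepsilon-\varepsilon-\frac1{100\varepsilon}\ge8$.

By (5), $\|\nabla F(\mathbf w_t)\|\ge\varepsilon$ for every $t\le T$. The total failure probability is at most $0.07$. □

### C.3. Proof of Section 3.3

*Proof of Theorem 3.7.* Use the notation of Appendix B with $\sigma=\sqrt d$. Then $\varepsilon=3H\sqrt{D/n}$, $D\le n$ and $\nu=2\sigma H$. Let $\eta$ be the common stepsize, and write $J(\mathbf w)=J(\mathbf w,\mathbf v(\mathbf w))$.

**Step 1: No example becomes an outlier.** Let $\bar\xi=\xi\,\mathbb I_{\|\xi\|\le\nu/2}$. Using the same randomness as Algorithm 3, define
$$\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t-\eta\big(\nabla F(\bar{\mathbf w}_t)+\bar\xi(\bar{\mathbf w}_t;z_{j_t})+\nu N_t\big),\qquad\bar{\mathbf w}_1=0 .$$
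Let $\bar{\mathbb P}$ be the law of $(S,\bar{\mathbf w}_1,\dots,\bar{\mathbf w}_T)$. Let $\mathbb Q_i$ be the corresponding law when $\bar\xi(\cdot;z_i)$ is replaced by zero whenever index $i$ is drawn. Under $\mathbb Q_i$ the trajectory is independent of $z_i$. So the event $E_i=\{i\in J(\bar{\mathbf w}_t)\text{ for some }t\le T\}$ satisfies $\mathbb Q_i(E_i)\le Te^{-\Lambda/2}$, by Lemma B.1.

Fix $S$ and the current point $\mathbf w$. Let $\phi_j$ be the density of $\mathcal N(\bar\xi(\mathbf w;z_j),\nu^2I_d)$, and let $\phi_0$ be that of $\mathcal N(0,\nu^2I_d)$. Up to a common affine map, the two transition densities are
$$\phi=\frac1n\sum_{j=1}^n\phi_j\qquad\text{and}\qquad\psi=\phi-\frac{\phi_i-\phi_0}n .$$
All the centers are within distance $\nu$ of one another, so $\int\phi_j^2/\phi_l\le e$ for all $j,l$. The density $\psi$ is a mixture of the $\phi_l$. By convexity of $s\mapsto1/s$,
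$$\int\frac{\phi^2}\psi=1+\frac1{n^2}\int\frac{(\phi_i-\phi_0)^2}\psi\le1+\frac1{n^2}\max_l\int\frac{\phi_i^2+\phi_0^2}{\phi_l}\le1+\frac{2e}{n^2}.$$

Iterating over at most $n^2$ transitions gives $\mathbb E_{\mathbb Q_i}(d\bar{\mathbb P}/d\mathbb Q_i)^2\le e^{2e}$. By Cauchy–Schwarz, $\bar{\mathbb P}(E_i)\le16\sqrt{\mathbb Q_i(E_i)}$. Hence
$$\bar{\mathbb P}\Big(\bigcup_iE_i\Big)\le16n^2e^{-\Lambda/4}\le\delta/4 .$$
Outside this union no truncation occurs, so $\bar{\mathbf w}_t=\mathbf w_t$ for all $t\le T$. Thus, with probability at least $1-\delta/4$, we have $J(\mathbf w_t)=\emptyset$ for all $t\le T$.

**Step 2: The iterates avoid the points where (3) fails.** Put $\Gamma=2\nu\sqrt D$ and $R=\Gamma/\varepsilon^2=\eta T\Gamma$. Let $\mathcal B(S)$ be the set of $\mathbf w$ with $\|\mathbf w\|\le R$ for which (3) fails at $(\mathbf w,\mathbf v(\mathbf w))$. By Lemma B.1 and Fubini's theorem,
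$$\mathbb E\,\mathrm{vol}\,\mathcal B(S)\le5(2R)^de^{-D/2}.$$
For $t\ge2$, the last Gaussian perturbation ensures that the density of $\mathbf w_t$ given $S$ is at most $(\eta\nu)^{-d}$. The point $\mathbf w_1$ is fixed, so Lemma B.1 applies to it directly. Since $2R/(\eta\nu)=4T\sqrt D\le4n^3$,
$$\mathbb P\big(\mathbf w_t\in\mathcal B(S)\text{ for some }t\le T\big)\le5n^2(4n^3)^de^{-D/2}\le\delta/4 .$$

**Step 3: Descent.** Let $\mathbf w_t'$ be the iterates obtained by replacing $N_t$ with $N_t\mathbb I_{\|N_t\|\le\sqrt D}$ in Algorithm 3. This perturbation still has mean zero. The processes $\mathbf w'$ and $\mathbf w$ coincide except with probability at most $2Tde^{-\Lambda/2}\le\delta/4$.

Suppose they coincide and the conclusions of Steps 1 and 2 hold. Consider a time $t$ with $G_t=\|\nabla F(\mathbf w'_t)\|\le3$ and $\|\mathbf w'_t\|\le R$. Since there are no outliers at $\mathbf w_t'$, every possible update direction $g_t$ of $\mathbf w'$ has norm at most $3+\nu/2+\nu\sqrt D\le\Gamma$. By (3),
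$$\langle\mathbf v(\mathbf w'_t),\mathbb E_tg_t\rangle=G_t+\frac1n\sum_iX_i\ge G_t-\varepsilon .$$
So the event $\mathcal E$ of Lemma B.2 holds for $\mathbf w'$. Finally,
$$\Gamma^2T\eta^2=\frac{16dH^2D}{81H^4D^2}\le\frac1\Lambda .$$
The proof of Lemma B.2 discards only one further event, of probability at most $e^{-\Lambda/18}\le\delta/4$. Outside the four failure events, $\eta\sum_{t\le T}\|\nabla F(\mathbf w_t)\|^2\le14$. Dividing by $\eta T=\varepsilon^{-2}$ completes the proof. □
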